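# Phase Lags Reveal the Distance to Criticality of Non-Symmetric Random Networks Despite Reversible Latent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signatures of criticality in neural activity may be generated by recurrent dynamics or inherited from unobserved inputs. Equal-time covariances cannot decide between the two. We prove that phase lags between units can, in large linear networks whose connectivity is a bounded stable matrix plus a non-reciprocal Gaussian one. The input must be independent of the Gaussian part and time-reversible. This allows every instantaneous mixture of independent latent variables, whatever their number, loadings and correlation times. Near a zero-frequency instability of the bulk spectrum, a simple statistic of the phase lags is a universal Lorentzian whose width is the distance to instability. Fully non-symmetric networks obey an exact law at every stable coupling $g$. For them, under Gaussian inputs of bounded spectral slope, one noiseless recording of all $N$ units for a time $T$ gives $g^2$ with error $O(T^{-1/2}+N^{-1/2})$, however large $N/T$ is. A related sum rule holds for their nonlinear counterparts, at any coupling, over finite times. Symmetric networks are a true exception, since latent variables can imitate them exactly.

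---

Whether cortical networks operate close to a dynamical instability is a long-standing question [1]. Much of the evidence comes from covariances: broad distributions of pairwise correlations [2], power-law principal-component spectra [3], and scaling under the phenomenological renormalization group (PRG) [4]. The theory of these signatures has advanced quickly [5], but the main objection to them stands. Non-interacting units driven by shared latent variables also display scaling [6], and such models reproduce many of the reported exponents [7].

Calvo, Martorell, Roig and Muñoz [8] asked how much of the observed criticality is intrinsic. They showed that $N$ uncoupled units with slow independent inputs look critical when the recording time $T$ is limited. They controlled for this artefact with time shifts and by pooling subjects, and inferred a coupling $g\approx0.88$ from resting-state fMRI. Two problems remain. Inputs shared between units create real correlations, which pass these controls. Also, single recordings could not be assessed.

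We approach both problems through the arrow of time. An instantaneous mixture of independent sources has a real cross-spectrum, a fact used in electrophysiology to discard volume conduction [9]. Here, however, the mixture drives the network and is transformed by it. Irreversibility has been related to coupling and to criticality in models with prescribed noise [10]. The closest work is that of Clark, Abbott and Litwin-Kumar [11], who computed the overlap between cross-spectra at two frequencies by the cavity method. Its extensions cover structured connectivity, colored noise and finite recordings, again for drives of prescribed form [12]. We know of no earlier estimate of the distance to instability of these networks that is valid under unknown shared inputs.

We establish three results. First, we compute the two-frequency overlap for arbitrary inputs, and find a ratio from which all reversible inputs drop out and which measures the distance to instability. Second, we show that the recording time needed to measure it does not grow with $N$ or with the correlation times of Ornstein–Uhlenbeck inputs. Third, we prove a finite-time version of the underlying sum rule for nonlinear networks.

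&nbsp;

Consider the firing-rate model [13]

$$\dot x=-x+J\phi(x)+\eta(t),\qquad J=J_0+G. \tag{1}$$

The entries of $G$ are independent Gaussians of mean zero and variance $g^2/N$. The real matrix $J_0$ carries any further structure, such as anatomy, unequal leaks or reciprocal connections. The input $\eta$ is independent of $G$ but may depend on $J_0$. We write $\langle\cdot\rangle$ for averages over the input at fixed $G$, and $\mathbb E$ for averages over $G$. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and a bar denotes complex conjugation.

We begin with $\phi(x)=x$ and a centered stationary input with spectral density matrix $\Sigma(\omega)$. A stable network then has $\langle x(t)x(0)^T\rangle=\int e^{i\omega t}S(\omega)\,d\omega$, where

$$S(\omega)=R(i\omega)\,\Sigma(\omega)\,R(i\omega)^*,\qquad R(z)=(z+1-J)^{-1}. \tag{2}$$

We call the input *reversible* if $\Sigma(\omega)$ is real or, equivalently, even in $\omega$. Every sum $\sum_a b_a\xi_a(t)$ of independent stationary latent variables is reversible, for any loading vectors $b_a$ and any spectra. This includes private noise. Static nonlinear functions of independent Gaussian latent variables are reversible too.

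Write $S_{ij}=|S_{ij}|e^{i\vartheta_{ij}}$, so that $\vartheta_{ij}$ is the phase lag between two units. At a frequency with $\Sigma(\omega)\neq0$, our observable is

$$\mathcal R(\omega)=\frac{\sum_{ij}|S_{ij}|^2\cos2\vartheta_{ij}}{\sum_{ij}|S_{ij}|^2}=\frac{\operatorname{tr}S\bar S}{\operatorname{tr}S^2}=1-\frac{\|S-\bar S\|_F^2}{2\|S\|_F^2}\in[0,1]. \tag{3}$$

Two elementary facts, proved in App. B, motivate this choice.

**Proposition 1.** *Consider any stable linear network.*

*(i) An uncoupled network with the reversible input spectrum $(1+\omega^2)\operatorname{Re}S(\omega)$ gives every real linear combination of units the same autocovariance as the original network.*

*(ii) If the input is reversible and $\mathcal R(\omega)\le1/2$, then some real perturbation of $J$ of norm at most $4|\omega|$ creates a zero mode.*

By (i), latent variables reproduce the long-recording limit of every diagnostic used in Ref. [8]. This covers covariance spectra at each bin size, PRG variances and correlation times, and the autocorrelations that survive time shifts. By (ii), they cannot produce large phase lags at low frequency unless the network is nearly unstable.

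To obtain a quantitative law, set $R_0(z)=(z+1-J_0)^{-1}$ and

$$\beta(z,z')=1-\frac{g^2}{N}\operatorname{tr}\big[R_0(z)^TR_0(z')\big]. \tag{4}$$

We assume that, for some constants $K\ge1$ and $\varepsilon>0$,

$$g,\ \|J_0\|,\ \sup_{\operatorname{Re}z\ge0}\|R_0(z)\|\le K,\qquad \inf_{\omega\in\mathbb R}\beta(-i\omega,i\omega)\ge\varepsilon. \tag{H}$$

These conditions say that the structured part is stable and that the disorder does not destabilize it. For $J_0=0$ they amount to $g<1$. Define also the mean-field cross-spectrum [14]

$$S_0(\omega)=R_0\,\Sigma_{\rm eff}\,R_0^*,\qquad \Sigma_{\rm eff}=\Sigma+g^2vI,\qquad v=\frac{\operatorname{tr}[R_0\Sigma R_0^*]}{N\beta(-i\omega,i\omega)},$$

with $R_0=R_0(i\omega)$. The following identity is proved in App. A.

**Theorem 1.** *Assume* (H). *There is an event $\Omega$, depending only on $G$ and of probability at least $1-Ce^{-cN}$, on which the network is stable. For every input and all real $\omega,\omega'$,*

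$$\operatorname{tr}[S(\omega)S(\omega')]=\frac{\operatorname{tr}[S_0(\omega)S_0(\omega')]}{|\beta(-i\omega,i\omega')|^2}+\mathcal E, \tag{5}$$

*where $\mathbb E[\mathcal E^2\mathbf 1_\Omega]\le CN^{-1}\|\Sigma(\omega)\|_F^2\|\Sigma(\omega')\|_F^2$. The constants depend only on $K$ and $\varepsilon$.*

For $J_0=0$ and $\Sigma\propto I$, Eq. (5) is the linear case of the formula of Ref. [11], and $1/\beta$ is the familiar ladder sum of non-Hermitian random matrix theory [15]. Our application requires the uniformity in $\Sigma$, which may have any rank and any eigenvectors.

The bulk spectrum of $J-1$ is bounded by the curve $\beta(\bar z,z)=0$ [14,16]. We therefore define the *distance to instability* $\delta$, at zero frequency, as the smallest positive root of $\beta(-\delta,-\delta)=0$. Comparing $\omega'=\omega$ with $\omega'=-\omega$ in Eq. (5) gives our main result (App. B).

**Theorem 2.** *Fix $\omega$. All error bounds below are uniform over inputs.*

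*(i) If $J_0=0$, $g<1$ and the input is reversible, then, with an error bounded in probability,*

$$\mathcal R(\omega)=\left[1+\frac{4g^2\omega^2}{(1-g^2+\omega^2)^2}\right]^{-1}+O(N^{-1/2}). \tag{6}$$

*(ii) There are $c_K,C_K>0$, depending only on $K$, with the following property. Assume* (H), *$\beta(0,0)\le c_K$ and $|\omega|\le c_K$. Then $\delta$ exists and is of order $\beta(0,0)$. For every reversible input, with probability $1-O(1/N)$ at fixed $K$ and $\varepsilon$,*

$$\left|\mathcal R(\omega)-\frac{\delta^2}{\delta^2+\omega^2}\right|\le C_K(\delta+\omega^2). \tag{7}$$

*The same holds if the terms $i=j$ are omitted from both sums in Eq. (3).*

*(iii) If the input in (ii) is not reversible, the upper bound on $\mathcal R$ still holds. The lower bound holds with the additional error*

$$C_K\,\frac{1-\mathcal R_\eta}{1+d_\eta/(\delta+\omega^2)^2},$$

*where $\mathcal R_\eta$ is Eq. (3) evaluated on $\Sigma$, and $d_\eta=(\operatorname{tr}\Sigma)^2/(N\operatorname{tr}\Sigma^2)$.*

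The curve in Eq. (6) has minimum $1-g^2$, so its depth gives the coupling even when the unit of time is unknown. A fully non-symmetric network with $g=0.88$ must show a dip to about $0.23$, whereas its latent-variable imitation has $\mathcal R\equiv1$.

Equation (7) shows that, close to criticality, $\mathcal R$ falls to one half at $\omega\simeq\delta$. Reading off this width requires no knowledge of $J_0$, $g$ or the input. A filter common to all units cancels from $\mathcal R$, and independent sensor noise affects only the terms $i=j$. By (iii), an irreversible input cannot make the network look farther from instability than it is. Reversibility is not needed at all at $\omega\sim\delta$ if the input's participation dimension $Nd_\eta$ is much larger than $N\delta^2$.

The ensemble of Ref. [8], with overall coupling $g_{\rm tot}$ and reciprocity $\gamma$, is covered for every $-1<\gamma<1$, with $\delta\to1-g_{\rm tot}(1+\gamma)$ (App. B). The case $\gamma=1$ must be excluded. If $J$ is symmetric and $\Sigma\propto I$, then $S$ is real. For Gaussian inputs, the uncoupled network of Proposition 1(i) then has exactly the same law, and no method can tell the two apart.

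&nbsp;

We now turn to limited sampling. Let the input be Gaussian and nonzero, with spectral slope at most $\mu$ on logarithmic axes. In the positive semidefinite order, this means

$$\Sigma(\omega)\preceq\max(\omega/\omega',\omega'/\omega)^{\mu}\,\Sigma(\omega')\qquad\text{for all }\omega,\omega'>0. \tag{8}$$

Every mixture of independent white and Ornstein–Uhlenbeck latent variables satisfies Eq. (8) with $\mu=2$, even if their correlation times exceed the recording time.

Suppose that we record $h*x$, where $h\neq0$ is an unknown real integrable filter common to all units. Choose a real, smooth, compactly supported $f\neq0$ whose Fourier transform vanishes at the origin to order at least $\mu/2$. Set $y=f*h*x$ and $u=y+\dot y$.

For two vector signals write $[p,q]=\|\langle pq^T\rangle\|_F^2$. From data on $[0,2T]$ we estimate this by

$$\widehat{[p,q]}=\frac1{2T^3}\int_{[0,T]^3}\Delta_p\Delta_q\,dt\,ds\,d\ell,\qquad \Delta_p=p(t)\cdot p(s)-p(t+\ell)\cdot p(s+\ell). \tag{9}$$

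This is a time-series version of the inner-product estimators used for independent samples [17]. Autocorrelations give $p(t)\cdot p(s)$ a mean of order $N$, which underlies the artefact found in Ref. [8]. The time shift cancels that mean exactly.

**Theorem 3.** *Consider the linear network under* (H), *with Gaussian input satisfying Eq. (8).*

*(i) Let $J_0=0$ and let the input be reversible. Let $\hat g^2$ minimize $|\hat F(\theta)|$ over $\theta\in[0,1]$, where $\hat F$ is obtained by applying Eq. (9) to*

$$F(\theta)=[u,\dot u]-2\theta\,[u,\dot y]+\theta^2\,[y,\dot y]. \tag{10}$$

*Then $\mathbb E\big[\langle|\hat g^2-g^2|\rangle\mathbf 1_\Omega\big]\le C(T^{-1/2}+N^{-1/2})$, where $C$ depends only on $g,\mu,f,h$.*

*(ii) For general $J_0$, fix $\omega>0$ with $\hat h(\omega)\ne0$, and a tolerance $e>0$. There are $f$ and $T$, depending only on $K,\varepsilon,\mu,h,\omega,e$, such that for every $G\in\Omega$ the ratio*

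$$\frac{\omega^2\widehat{[y,y]}-\widehat{[y,\dot y]}}{\omega^2\widehat{[y,y]}+\widehat{[y,\dot y]}}$$

*is within $e$ of $\mathcal R(\omega)$ with probability at least $1-e$.*

The proof is in App. C. The units-to-samples ratio $N/T$ appears in neither statement, so within this model pooling is unnecessary. The constants do deteriorate as $\delta\to0$, in line with general limits on inferring stability [18].

&nbsp;

Theorem 3(i) rests on the sum rule $F(g^2)\approx0$, which does not require linearity. Take $J_0=0$, any $g>0$, and any continuously differentiable $\phi$ with $\phi(0)=0$ and $|\phi'|\le1$. This includes $\tanh$ at couplings for which the autonomous network is chaotic.

Run Eq. (1) on a fixed interval $[0,t_1]$, and let $\langle\cdot\rangle$ average over the input and the initial condition. We assume only that the uncoupled solution $\zeta(t)$ is continuous, independent of $G$, and satisfies $\langle|\zeta(t)|^2\rangle\le KN$. For smooth windows $f_1,f_2$ compactly supported in $(0,t_1)$, define

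$$u_k=\int(f_k-\dot f_k)\,x\,dt,\qquad r_k=\int f_k\,\phi(x)\,dt,\qquad \eta_k=\int(f_k-\dot f_k)\,\zeta\,dt.$$

Thus $\eta_k=\int f_k\eta\,dt$ is the windowed input, and $u_k=\eta_k+Gr_k$. The observables are

$$a_0=[u_1,u_2]-\frac{\langle u_1\cdot u_2\rangle^2}N,\qquad a_1=\frac{[u_1,r_2]+[r_1,u_2]}2,\qquad a_2=[r_1,r_2].$$

Let $a_\eta$ be $a_0$ with $\eta_k$ in place of $u_k$. The natural scale of these quantities is $\mathcal N^2=\mathbb E\,n^2\ge N$, where $n=\sqrt N+\sum_k\big([u_k,u_k]^{1/2}+[r_k,r_k]^{1/2}\big)$.

**Theorem 4.** *With $C$ depending only on $g,K,t_1,f_1,f_2$,*

$$\mathbb E\,\big|a_0-2g^2a_1+g^4a_2-a_\eta\big|\le C\mathcal N^{3/2},\qquad \mathbb E\,(g^2a_2-a_1)_+\le C\mathcal N^{3/2}. \tag{11}$$

*If the input is stationary and reversible, with $f_1$ even and $f_2$ odd about a common instant, then $a_\eta=0$. If moreover $a_1\ge c\,\mathcal N^2$ with probability tending to one, for some $c>0$, then as $N\to\infty$*

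$$\frac{a_0}{a_1+\sqrt{(a_1^2-a_0a_2)_+}}\longrightarrow g^2\quad\text{in probability.}$$

The proof is in App. D. The last hypothesis is a signal-strength condition on observable quantities.

Within these models, intrinsic and input-driven criticality can therefore be separated without modelling the latent variables. Several restrictions matter for applications. The disorder is Gaussian, and $N\to\infty$ is taken before $\delta\to0$. Theorem 3 assumes continuous, noiseless observation of all units. Theorem 4 uses trial averages and a known $\phi$ over a finite horizon. Finally, region-dependent hemodynamic delays create phase lags of their own, which a test of Eq. (6) on fMRI data would have to take into account. We have not carried out such a test.

## End Matter

Throughout, $\sigma^2=g^2/N$, $N$ is large, and $s_{\min}$ is the smallest singular value. We use the Gaussian Poincaré inequality $\operatorname{Var}F\le\sigma^2\mathbb E\|\nabla F\|_F^2$ and the bound $\mathbb P(\|G\|>3g)\le e^{-N/2}$.

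### Appendix A: Overlap of cross-spectra

*Stability.* The function $1-\beta(\bar z,z)=\sigma^2\|R_0(z)\|_F^2$ is subharmonic on $\operatorname{Re}z\ge0$ and vanishes at infinity. Hence $\beta(\bar z,z)\ge\varepsilon$ there, and $|\beta(z,z')|\ge\varepsilon$ by Cauchy–Schwarz.

We use the following theorem [19]. Let $X=A_0+\sum_k\xi_kA_k$ be a $d\times d$ Hermitian matrix, with independent standard Gaussians $\xi_k$. Let $X_{\rm free}=A_0\otimes1+\sum_kA_k\otimes s_k$, with free standard semicircular $s_k$. Put $a^2=\|\sum_{k\ge1}A_k^2\|$, and let $b^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ lies within $C[(ab)^{1/2}(\log d)^{3/4}+bt]$ of the spectrum of $X_{\rm free}$.

Apply this to the Hermitian dilation of $z+1-J$, for which $a=g$ and $b=\sqrt2\sigma$. Write $s_{ij}=\ell_{ij}+\ell_{ij}^*$ with free creation operators, so that $\ell_{ij}^*\ell_{kl}=\delta_{ik}\delta_{jl}$. The free version of $G$ is $L_++L_-$, where

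$$L_+=\sigma\sum_{ij}e_ie_j^T\otimes\ell_{ij},\qquad L_-=\sigma\sum_{ij}e_ie_j^T\otimes\ell^*_{ij}.$$

For any matrix $B$, we have $L_+^*BL_+=L_-BL_-^*=\sigma^2\operatorname{tr}B$ and $L_-BL_+=\sigma^2B^T$. Therefore $\|R_0L_+\|^2=\|L_-R_0\|^2\le1-\varepsilon$, and

$$R_0^{-1}-L_+-L_-=(1-L_-R_0)\,R_0^{-1}\,(1-R_0L_+)-\sigma^2R_0^T.$$

For large $N$ the left side thus has a bounded inverse, uniformly in $\operatorname{Re}z\ge0$.

Take $t$ to be a small multiple of $\sqrt N$, and take a union bound over a finite net of $\{\operatorname{Re}z\ge0,\ |z|\le6K\}$. For larger $|z|$ it suffices that $\|G\|\le3K$. For some $c>0$, the event

$$\Omega=\{\|G\|\le3K,\ \ s_{\min}(z+1-J)\ge2c\ \text{ for all }\operatorname{Re}z\ge0\}$$

therefore has the required probability.

Below, each resolvent is multiplied by a Lipschitz cutoff that equals one on $\Omega$ and vanishes when $\inf_zs_{\min}(z+1-J)\le c$. This changes each identity by an exponentially small term, which we omit.

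*Counting rules.* Primes denote evaluation at $\omega'$. Normalize $\|\Sigma\|_F=\|\Sigma'\|_F=1$, and call a deterministic matrix *small* if its Frobenius norm is $O(1)$. Since $v=O(N^{-1/2})$, the matrix $\Sigma_{\rm eff}$ is small.

Consider the trace of a product of resolvents and bounded deterministic matrices. Cauchy–Schwarz, the Poincaré inequality and $dR=R\,dG\,R$ give the following bounds.

| Small factors | Size of the trace | Standard deviation |
|---|---|---|
| 0 | $O(N)$ | $O(1)$ |
| 1 | $O(N^{1/2})$ | $O(N^{-1/2})$ |
| 2 | $O(1)$ | $O(N^{-1/2})$ |

Gaussian integration by parts writes $\mathbb E\operatorname{tr}(GP)$ as a sum with one term for each resolvent in the product $P$:

$$P=P_1RP_2:\ \ \sigma^2\,\mathbb E\operatorname{tr}[(P_1R)^TRP_2],\qquad P=P_1R^*P_2:\ \ \sigma^2\,\mathbb E\big[\operatorname{tr}(P_1R^*)\operatorname{tr}(R^*P_2)\big].$$

Terms of the first kind are $O(1/N)$ times the tabulated size.

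Suppose that all resolvents in a trace are unstarred. Substituting $R=R_0+R_0GR$ for one at a time replaces them by $R_0$, and changes the mean by $O(1/N)$ times the tabulated size. By taking adjoints, the same *replacement rule* holds if all are starred. In particular, in $L^2$,

$$\sigma^2\operatorname{tr}(R^*R_0')=1-\beta(-i\omega,i\omega')+O(1/N). \tag{A1}$$

*One cross-spectrum.* From $S=R_0\Sigma R^*+R_0GS$ we obtain, for deterministic $B$ and up to a term of the first kind,

$$\mathbb E\operatorname{tr}(SB)=\mathbb E\operatorname{tr}(R_0\Sigma R^*B)+\sigma^2\,\mathbb E[\operatorname{tr}S\,\operatorname{tr}(R^*BR_0)].$$

Take $B=I$ and use the replacement rule and Eq. (A1). This gives $\mathbb E\operatorname{tr}S=Nv+O(N^{-1/2})$, so that in $L^2$

$$\sigma^2\operatorname{tr}S=g^2v+O(N^{-3/2}). \tag{A2}$$

Taking $B$ small now gives $\mathbb E\operatorname{tr}(SB)=\operatorname{tr}(S_0B)+O(1/N)$, that is, $\|\mathbb ES-S_0\|_F=O(1/N)$. Also $dS_{ii}=2\operatorname{Re}(e_i^TR\,dG\,Se_i)$, so $\sum_i\operatorname{Var}S_{ii}=O(1/N)$. Hence

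$$\mathbb E\sum_i\big(S_{ii}-(S_0)_{ii}\big)^2=O(1/N). \tag{A3}$$

*Two cross-spectra.* Expand $S$ in the same way in $\operatorname{tr}(SS')$. The two starred resolvents in $\operatorname{tr}(GSS'R_0)$ contribute

$$\sigma^2\operatorname{tr}S\,\operatorname{tr}(R^*S'R_0)+\sigma^2\operatorname{tr}(SS')\operatorname{tr}(R'^*R_0).$$

With $Y=R_0\Sigma_{\rm eff}R^*$, Eqs. (A1) and (A2) yield

$$\beta(-i\omega',i\omega)\,\mathbb E\operatorname{tr}(SS')=\mathbb E\operatorname{tr}(S'Y)+O(1/N).$$

Next expand $S'$. The starred resolvents in $\operatorname{tr}(GS'YR_0')$ contribute

$$\sigma^2\operatorname{tr}S'\,\operatorname{tr}(R'^*YR_0')+\sigma^2\operatorname{tr}(S'Y)\operatorname{tr}(R^*R_0'),$$

so that

$$\beta(-i\omega,i\omega')\,\mathbb E\operatorname{tr}(S'Y)=\mathbb E\operatorname{tr}(R_0'\Sigma_{\rm eff}'R'^*R_0\Sigma_{\rm eff}R^*)+O(1/N).$$

By the replacement rule, the right side is $\operatorname{tr}(S_0'S_0)+O(1/N)$. The two factors $\beta$ are complex conjugates, and $\operatorname{tr}(SS')$ has standard deviation $O(N^{-1/2})$. This proves Theorem 1. ∎

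### Appendix B: From phase lags to the distance to instability

*Proof of Proposition 1.* Write $S=P+iQ$, with $P$ real and positive semidefinite and $Q$ real and antisymmetric. The uncoupled network in (i) has cross-spectrum $P$, and $w^TSw=w^TPw$ for every real vector $w$.

For (ii), put $A=1-J$ and $B=\omega A^{-1}$. The matrix $(A+i\omega)S(A^T-i\omega)=\Sigma$ is real. Its imaginary part gives $Q+BQB^T=PB^T-BP$, and so

$$(1-\|B\|^2)\|Q\|_F\le2\|B\|\,\|P\|_F.$$

The condition $\mathcal R\le1/2$ means $\|P\|_F\le\sqrt3\|Q\|_F$, which forces $\|B\|\ge2-\sqrt3>1/4$. Thus $s_{\min}(A)<4|\omega|$. ∎

*Proof of Theorem 2.* We have $S(-\omega)=\bar S(\omega)$, and likewise for $S_0$. At fixed $\omega$ we also have $\|S_0\|_F\ge c\|\Sigma_{\rm eff}\|_F\ge c\|\Sigma\|_F$. Theorem 1 with $\omega'=\pm\omega$ therefore gives

$$\mathcal R=\mathcal R_0\,\Lambda+O(N^{-1/2}),\qquad \Lambda=\frac{\beta(-i\omega,i\omega)^2}{|\beta(i\omega,i\omega)|^2}\le1, \tag{B1}$$

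where $\mathcal R_0$ is Eq. (3) evaluated on $S_0$. By Chebyshev's inequality, the error exceeds any fixed level with probability $O(1/N)$.

If $J_0=0$ and $\Sigma$ is real, then $S_0$ is real and $\mathcal R_0=1$. Substituting $\beta(z,z')=1-g^2/[(1+z)(1+z')]$ proves (i).

From here on, constants in deterministic bounds depend only on $K$. For $|z|,|z'|\le1/(2K)$, the function $\beta$ is analytic, bounded and symmetric, and it is real for real arguments.

We first show that its linear term cannot vanish. On the half-disc $\operatorname{Re}z\ge0$, $|z|\le4K$, the function $\beta(\bar z,z)$ is superharmonic. It is positive on the diameter, and it is at least $3/4$ on the arc, where $\|R_0\|\le1/(2K)$. By the minimum principle, $\beta(\bar z,z)\ge\operatorname{Re}z/(8K)$.

Put $b=\beta(0,0)$ and evaluate this inequality at $z=\sqrt b$. It shows that $t\mapsto\beta(t,t)$ has derivative at least $1/(8K)-O(\sqrt b)$ at zero. For small $b$, the derivative thus exceeds $1/(16K)$ on a fixed neighborhood of zero. Hence $\delta$ exists and $\delta\asymp b\ge\varepsilon$.

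Now expand about $(-\delta,-\delta)$. With $\varrho^2=\delta^2+\omega^2$, there are real numbers $\alpha\asymp1$ and $\alpha'=O(1)$ such that

$$\beta(-i\omega,i\omega)=\alpha\delta+O(\varrho^2),\qquad \beta(i\omega,i\omega)=\alpha(\delta+i\omega)\big[1+\alpha'(\delta+i\omega)+O(\varrho^2)\big].$$

The bracket has squared modulus $1+O(\delta+\omega^2)$. Therefore

$$\Lambda=\frac{\delta^2}{\delta^2+\omega^2}+O(\delta+\omega^2). \tag{B2}$$

Since $\|R_0(i\omega)-R_0(-i\omega)\|=O(|\omega|)$ and $v$ is real,

$$\|S_0-\bar S_0\|_F\le C\big(|\omega|\,\|\Sigma_{\rm eff}\|_F+\|\Sigma-\bar\Sigma\|_F\big).$$

Furthermore $\|\Sigma_{\rm eff}\|_F^2\ge\|\Sigma\|_F^2+Ng^4v^2$, with $v\ge c\operatorname{tr}\Sigma/[N(\delta+\omega^2)]$ and $g^2\ge(1-b)/K^2$. The last form of Eq. (3) now gives

$$0\le1-\mathcal R_0\le C\omega^2+C\,\frac{1-\mathcal R_\eta}{1+d_\eta/(\delta+\omega^2)^2}.$$

Together with Eqs. (B1) and (B2), this proves Eq. (7) and part (iii).

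Omitting the diagonal replaces $\mathcal R$ by $(\mathcal R-q)/(1-q)$, where $q=\sum_iS_{ii}^2/\|S\|_F^2$. By Eqs. (A3) and (5), $q\le4\beta(-i\omega,i\omega)^2=O((\delta+\omega^2)^2)$ with probability $1-O(1/N)$. ∎

*Reciprocal networks.* The Gaussian ensemble with reciprocity $\gamma$ is obtained by taking $g=g_{\rm tot}\sqrt{1-|\gamma|}$ and $J_0=g_{\rm tot}\sqrt{|\gamma|}\,H$. Here $H$ is an independent Gaussian matrix with off-diagonal variance $1/N$, symmetric for $\gamma>0$ and antisymmetric for $\gamma<0$.

Suppose $g_{\rm tot}(1+\gamma)<1$. The matrix $H$ is normal, $\|H\|\to2$, and $2\sqrt\gamma<1+\gamma$ for $0<\gamma<1$. So the first part of (H) holds with probability tending to one, with $K$ depending only on $\gamma$.

By the semicircle law, $m=\lim N^{-1}\operatorname{tr}R_0(z)$ satisfies $1+z=1/m+\gamma g_{\rm tot}^2m$. The resolvent identity then gives

$$\beta(\bar z,z)\to\frac{1-g_{\rm tot}^2|m|^2}{1-|\gamma|g_{\rm tot}^2|m|^2}.$$

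This is positive exactly when $1+z$ lies outside the ellipse with semi-axes $g_{\rm tot}(1\pm\gamma)$. The second part of (H) follows, and $\delta\to1-g_{\rm tot}(1+\gamma)$.

### Appendix C: Estimation from a single recording

**Lemma.** *Let $p,q$ be jointly stationary centered Gaussian signals of any dimension, with joint lagged covariance $\Gamma(t)$. If $\|\Gamma(t)\|_F\le1$ for all $t$ and $\int\|\Gamma(t)\|_F^2\,dt\le\Theta$, then the estimator (9) has mean squared error at most $C\Theta/T$, with $C$ absolute.*

*Proof.* Regard $t,s,\ell$ as independent and uniform on $[0,T]$. If two random lags $\lambda_1,\lambda_2$ each have density at most $1/T$, then by Cauchy–Schwarz the average of $\|\Gamma(\lambda_1)\|_F\|\Gamma(\lambda_2)\|_F$ is at most $\min(1,\Theta/T)$.

The two inner products in $\Delta_p$ have equal means, so both may be centered. In Wick's formula, no inner product is then paired with itself.

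The mean $\langle\Delta_p\Delta_q\rangle$ has eight terms. Two equal $[p,q]$. Each of the others is bounded by a product of two norms of $\Gamma$, at lags among $\pm\ell$, $\pm(t-s)$ and $\pm(t-s)\pm\ell$. The bias is thus at most $3\min(1,\Theta/T)$.

The variance is a finite sum over pairings that connect two copies of $\Delta_p\Delta_q$ with independent time variables. Each pairing gives a trace of four blocks of $\Gamma$, or a product of two traces of two blocks. In either case it is bounded by the product of the four Frobenius norms. At least two blocks join the two copies, and their lags have density at most $1/T$. ∎

*Proof of Theorem 3.* Work on $\Omega$, normalize $\|\Sigma(1)\|_F=1$, and put $k=|\hat f\hat h|^2$. The Frobenius norm is monotone on positive semidefinite matrices, so Eq. (8) has two consequences.

(a) For all $\omega\neq0$, $\|S(\omega)\|_F\le C\|\Sigma(\omega)\|_F\le C\max(|\omega|,1/|\omega|)^\mu$.

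(b) For fixed $\omega_1>0$, we have $\|S(\omega_1)\|_F\ge c$, and $\|S(\omega)-S(\omega_1)\|_F\le C|\omega-\omega_1|$ near $\omega_1$.

By (a), the spectral density of $(y,\dot y,\ddot y)$ has a Frobenius norm dominated by a fixed bounded integrable function. By Plancherel's theorem and the lemma, each estimate (9) has root-mean-square error $O(T^{-1/2})$.

For (i), the spectral representation gives

$$F(\theta)=\iint\omega\omega'k(\omega)k(\omega')\,\big|(1-i\omega)(1+i\omega')-\theta\big|^2\operatorname{tr}[S(\omega)S(\omega')]\,d\omega\,d\omega'.$$

Set $\theta=g^2$ and insert Eq. (5). The main term is

$$\iint\omega\omega'k(\omega)k(\omega')\operatorname{tr}[\Sigma_{\rm eff}(\omega)\Sigma_{\rm eff}(\omega')]\,d\omega\,d\omega'.$$

It vanishes because $k$ and $\Sigma_{\rm eff}$ are even. Integrating the error with (a) gives $\mathbb E[|F(g^2)|\mathbf 1_\Omega]=O(N^{-1/2})$.

The matrix $\langle y\dot y^T\rangle$ is antisymmetric and $\langle\dot y\dot y^T\rangle$ is symmetric, so $[u,\dot y]=[y,\dot y]+[\dot y,\dot y]$. Hence $F'(\theta)\le-2[\dot y,\dot y]$ on $[0,1]$.

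Choose $\omega_1>0$ with $k(\omega_1)>0$, and a short fixed interval $I$ around it. Then $\langle\dot y\dot y^T\rangle\succeq\int_I\omega^2kS\,d\omega$, and (b) gives $[\dot y,\dot y]\ge c$. By the definition of $\hat g^2$,

$$2c\,|\hat g^2-g^2|\le|F(\hat g^2)-F(g^2)|\le2\sup_{[0,1]}|\hat F-F|+2|F(g^2)|.$$

This proves (i).

For (ii), take $f=\partial_t^j[\cos(\omega t)\,\psi(t/L)]$, with $j\ge\mu/2$ and a smooth bump $\psi$. The ratio in the theorem is scale invariant, so we may normalize $\int k=1$. As $L\to\infty$, $k$ concentrates at $\pm\omega$ with rapidly decaying tails. By (a) and (b),

$$\langle yy^T\rangle\to\operatorname{Re}S(\omega),\qquad\langle y\dot y^T\rangle\to\omega\operatorname{Im}S(\omega)$$

in Frobenius norm, uniformly in $N$, the input and $G\in\Omega$. Since $\mathcal R=(\|\operatorname{Re}S\|_F^2-\|\operatorname{Im}S\|_F^2)/\|S\|_F^2$ and $\|S(\omega)\|_F\ge c$, it suffices to choose first $L$ and then $T$ large. ∎

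### Appendix D: The sum rule for nonlinear networks

*Preliminary bounds.* Let $\kappa$ denote any factor of the form $Ce^{C\|G\|}$, and write $\phi_s=\phi(x(s))$. Gronwall's inequality applied to $x(t)=\zeta(t)+\int_0^te^{s-t}G\phi_s\,ds$ gives $\langle|p|^2\rangle\le\kappa N$ for $p=\phi_s,u_k,r_k,\eta_k$. Hence $n\le\kappa N$. Splitting on the event $\|G\|\le3g$ gives $\mathbb E[\kappa n^2]\le C\mathcal N^2$.

A tilde marks a second copy of the network, with the same $G$ and an independent $\zeta$. Thus $[p,q]=\langle(p\cdot\tilde p)(q\cdot\tilde q)\rangle$. For $q\in\{u_k,r_k,\eta_k\}$ and any $p$ with $\langle|p|^2\rangle\le\kappa N$,

$$[p,q],\ \ \langle(p\cdot\tilde q)^2\rangle\ \le\ \langle|p|^2\rangle\,\|\langle qq^T\rangle\|\le\kappa Nn. \tag{D1}$$

Let $D(t)=\operatorname{diag}\phi'(x(t))$, and let $\chi(t,s)$ be the propagator of $-1+GD(t)$. The derivatives with respect to $G$ in a direction $E$ are

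$$dr_k[E]=\int_0^{t_1}X_k(s)E\phi_s\,ds,\qquad du_k[E]=Er_k+G\,dr_k[E], \tag{D2}$$

where $X_k(s)=\int_s^{t_1}f_k(t)D(t)\chi(t,s)\,dt$ and $\|X_k(s)\|\le\kappa$.

*The self-response is small.* Let $Z_m$ be the maximum of $|\operatorname{tr}(GD_1\cdots GD_m)|$ over diagonal matrices with entries in $[-1,1]$. The Dyson series for $\chi$ gives, for every input,

$$|\operatorname{tr}GX_k(s)|\le Z:=C\sum_{m\ge1}\frac{t_1^{m-1}}{(m-1)!}\,Z_m\le\kappa N.$$

We claim that $\mathbb EZ^4\le CN^2$.

By multilinearity, $Z_m$ is attained at one of $2^{mN}$ choices of signs. Fix one, call the trace $F$, and suppose $m\le N$. Then $\mathbb E\|G\|^{2m}\le C^m$. One integration by parts gives $|\mathbb EF|\le C^m$, and the Poincaré inequality gives $\operatorname{Var}F\le C^m$.

On the convex set $\mathcal G=\{\|G\|\le3g\}$, $F$ is $C^m\sqrt N$-Lipschitz. A Lipschitz extension agrees with $F$ with high probability, so its median is $O(C^m)$. Gaussian concentration gives

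$$\mathbb P\big(|F|>C^m(1+t),\ G\in\mathcal G\big)\le2e^{-t^2}.$$

A union bound over the signs yields $\|Z_m\mathbf 1_{\mathcal G}\|_{L^4}\le C^m\sqrt N$. For $m>N$ the same bound follows from $Z_m\le N(3g)^m$ on $\mathcal G$. Summing over $m$, and using $Z\le\kappa N$ outside $\mathcal G$, proves the claim.

*Integration by parts.* Write $U:V=\operatorname{tr}U^TV$, and let $\operatorname{Tr}$ be the trace of a linear map on matrices. For a matrix-valued function $U(G)$, define $\mathcal D(U)=G:U-\sigma^2\operatorname{Tr}dU$. The standard Gaussian divergence identities [20] are

$$\mathbb E[\mathcal D(U)F]=\sigma^2\mathbb E[U:\nabla F],\qquad \mathbb E[\mathcal D(U)\mathcal D(V)]=\sigma^2\mathbb E[U:V]+\sigma^4\mathbb E\operatorname{Tr}(dU\circ dV). \tag{D3}$$

The map $E\mapsto AEB$ has trace $\operatorname{tr}A\operatorname{tr}B$, and the map $E\mapsto AE^TB$ has trace $A:B$.

*The sum rule in the mean.* Put

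$$\Phi_k=u_k\cdot\tilde u_k-g^2r_k\cdot\tilde r_k,\qquad U_k=u_k\tilde r_k^T+\tilde\eta_kr_k^T.$$

Then $\langle\Phi_1\Phi_2\rangle=[u_1,u_2]-2g^2a_1+g^4a_2$ and $G:U_k=u_k\cdot\tilde u_k-\eta_k\cdot\tilde\eta_k$. By Eq. (D2),

$$dU_k[E]=E\,r_k\tilde r_k^T+\int\Big(GX_kE\,\phi_s\tilde r_k^T+u_k\tilde\phi_s^TE^T\tilde X_k^T+\tilde\eta_k\phi_s^TE^TX_k^T\Big)ds.$$

The first term has trace $N\,r_k\cdot\tilde r_k$. Bounding the other traces with $Z$ and Eq. (D1), we obtain

$$\Phi_k=\eta_k\cdot\tilde\eta_k+\mathcal D(U_k)+\epsilon_k,\qquad \mathbb E\langle\epsilon_k^2\rangle\le\mathbb E\big[\kappa(Z^2n/N+1)\big]\le C\mathcal N. \tag{D4}$$

Each term of $dU_k$ has the form $E\mapsto AEP$ or $E\mapsto PE^TA$. Here $\|A\|\le\kappa$, and $P$ is an outer product of one vector from each copy.

Composing two maps of the first form gives a trace bounded by $\kappa N$ times two inner products between the copies. Its average is at most $\kappa N^2n$, by Eq. (D1). Every other composition has a trace bounded by $\kappa\|P_1\|_F\|P_2\|_F$, whose average is at most $\kappa N^2$. The $\sigma^4$ term in Eq. (D3) is therefore $O(\mathcal N)$.

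Write $t_p=\langle p_1\cdot p_2\rangle$ for $p=u,r,\eta$. Two of the four terms of $U_1:U_2$ are products of inner products between the copies, and Eq. (D1) bounds them too. This leaves

$$\mathbb E\langle\mathcal D(U_1)\mathcal D(U_2)\rangle=\sigma^2\,\mathbb E[t_r(t_u+t_\eta)]+O(\mathcal N).$$

The same computation gives $\mathbb E\langle\mathcal D(U_k)^2\rangle\le C\mathcal N^2$. At fixed inputs, $\mathcal D(U_k)$ has mean zero and $\eta_k\cdot\tilde\eta_k$ does not depend on $G$. Equation (D4) thus yields

$$\mathbb E\langle\Phi_1\Phi_2\rangle=[\eta_1,\eta_2]+\sigma^2\,\mathbb E[t_r(t_u+t_\eta)]+O(\mathcal N^{3/2}). \tag{D5}$$

Next take $V=\langle u_1r_2^T+\eta_2r_1^T\rangle$, for which $G:V=t_u-t_\eta$. Equation (D2) gives

$$\sigma^2\operatorname{Tr}dV=g^2t_r+O(\kappa(Z+1)),\qquad\|V\|_F\le\kappa N,\qquad|\operatorname{Tr}(dV\circ dV)|\le\kappa N^3.$$

By Eq. (D3), $t_u-t_\eta=g^2t_r+O(\sqrt N)$ in $L^2$. The middle term of Eq. (D5) is then $\mathbb E(t_u^2-t_\eta^2)/N+O(\sqrt N)$, and so

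$$\mathbb E[a_0-2g^2a_1+g^4a_2]=a_\eta+O(\mathcal N^{3/2}).$$

*The inequality in the mean.* Let $Q=\langle r_1r_2^T\rangle$ and $M=\langle u_1r_2^T\rangle$, and define $Y_{ik}=\mathcal D\big(e_i(Qe_k)^T\big)$. By Eq. (D2),

$$\frac1N\sum_i\frac{\partial M_{ik}}{\partial G_{ij}}=Q_{jk}+\frac1N\int\Big\langle\operatorname{tr}(GX_1)\,\phi_sr_2^T+\phi_s(X_2u_1)^T\Big\rangle_{jk}ds.$$

By Eq. (D1), the last matrix has Frobenius norm at most $\kappa(Z\sqrt{n/N}+1)$. Equation (D3) and Hölder's inequality give

$$\mathbb E[Y:M]=g^2\,\mathbb E\|Q\|_F^2+O(\mathcal N^{3/2}).$$

Equation (D3) also gives

$$\mathbb E\|Y\|_F^2\le g^2\,\mathbb E\|Q\|_F^2+\sigma^4\,\mathbb E\sum_{ij}\|\partial Q/\partial G_{ij}\|_F^2.$$

Since $\sum_{ij}\langle|\partial r_k/\partial G_{ij}|^2\rangle\le\kappa N^2$, the first inequality of Eq. (D1) bounds the last sum by $\kappa N^2n$. Expanding $\mathbb E\|M-Y\|_F^2\ge0$ now shows that $\mathbb E[u_1,r_2]\ge g^2\mathbb Ea_2-C\mathcal N^{3/2}$. Exchanging the indices 1 and 2 gives the same bound for $[r_1,u_2]$.

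*Concentration and conclusion.* The quantities $a_0$, $[u_1,r_2]$, $[r_1,u_2]$ and $a_2$ are squared Frobenius norms, the first being that of the traceless part of $\langle u_1u_2^T\rangle$. By Eqs. (D1) and (D2), each norm has squared gradient at most $\kappa Nn$, and hence variance $O(\mathcal N)$. Its square therefore differs from its mean by $O(\mathcal N^{3/2})$ in $L^1$. This proves Eq. (11).

For a stationary reversible input, $\langle\eta(t)\eta(s)^T\rangle$ is even in $t-s$. Windows of opposite parity then give $\langle\eta_1\eta_2^T\rangle=0$, so $a_\eta=0$.

Divide each $a_j$ by $\mathcal N^2$, which makes it bounded in probability. Up to terms vanishing in probability, Eq. (11) gives

$$a_0=g^2(2a_1-g^2a_2),\qquad a_1^2-a_0a_2=(a_1-g^2a_2)^2,\qquad a_1-g^2a_2\ge0.$$

The denominator of the estimator is thus $2a_1-g^2a_2+o(1)$, and it is at least $a_1\ge c$. The ratio tends to $g^2$. ∎
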